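\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\ind{\mathbb{I}}
\def\calM{\mathcal{M}}
\def\calG{\mathcal{G}}
\def\calB{\mathcal{B}}
\def\calD{\mathcal{D}}
\def\calS{\mathcal{S}}
\def\hb{\widehat\beta}
\def\heta{\widehat\eta}
\def\teta{\widetilde\eta}
\allowdisplaybreaks

\begin{document}

\title{\large FOCUSED MODEL AVERAGING THAT IS NEVER WORSE THAN\\ THE FULL LOGISTIC MODEL UNDER LOG LOSS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

\noindent
Model averaging is often described as insurance against a poor choice of model. We ask whether this insurance can be free when no model is assumed to be correct. We consider logistic regression under log loss, with averaging on the scale of the linear predictor. If the weights do not depend on the covariate at which we predict, the answer is no: a rule that departs from the full model only where the maximum likelihood estimate exists, and does depart from it, is worse for some distribution. If the weights may depend on that covariate, and two intercept-shifted copies of the full fit join the candidates, the answer is yes. We construct an average whose leave-one-out loss is at most that of the full model on \emph{every data set}. Its expected test loss is therefore no larger for any distribution or sample size. Suppose further that the covariates are bounded and not collinear, and that their support contains a line segment. If a correct candidate omits $q\ge3$ covariates, the average asymptotically recovers the oracle's gain of $q/(2n)$, up to a fraction that is exponentially small in $q$. If all logistic models are wrong and a best one exists, the same construction with additional candidates asymptotically removes the whole approximation error. The gains are large-sample results; in small samples the rule equals the full model.

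\medskip
\noindent\textsc{Keywords}: Admissibility; Cross-validation; Focused weights; Model mis-specification; Stein phenomenon.

\section{Introduction}

An analyst who is unsure which covariates matter can always fit the model that contains them all. Model selection and model averaging try to do better by borrowing from smaller models, whose estimators have less variance but may be biased. The attempt can fail, and the analyst cannot tell in advance whether it will. It is therefore natural to ask for an averaging method that keeps the benefit when a small model is adequate and never loses to the full model.

Our work is motivated by Mitra et al.\ (2018). They removed the local mis-specification assumption of Hjort and Claeskens (2003), so that candidates may be arbitrarily biased. In their linear and logistic examples the weights are chosen separately for each covariate value $x^*$ at which a prediction is wanted. Following Claeskens and Hjort (2003), we call such weights \emph{focused}, and we call weights that are common to all $x^*$ \emph{global}. Mitra et al.\ left open whether averaging comes close to the oracle that knows the true model, and how to choose weights when every candidate is wrong.

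Existing guarantees against the full model need either a distributional assumption or a remainder term. Exact dominance is known with Gaussian errors (James and Stein, 1961; George, 1986; Zhang, Ullah and Zhao, 2016). Hansen (2014, 2016) proved dominance of local asymptotic risks, and Cheng, Liao and Shi (2019) proved a uniform asymptotic version for two estimators. For generalized linear models, Zhang et al.\ (2016) established asymptotic optimality. Recent finite-sample oracle inequalities for least squares and affine estimators (Peng, 2025, 2026) carry positive remainders. For the logistic model, Ghosh and Sinha (1981) studied improvement up to terms of order $o(n^{-2})$. There is reason to doubt that remainders can be avoided with binary data, since independent binomial problems have no Stein effect (Johnson, 1971; Gutmann, 1982).

In this paper we show that, for logistic regression under log loss, neither the assumption nor the remainder is needed. We construct a focused average that never has a larger leave-one-out loss than the full model, whatever the data. Under conditions on the covariates it is asymptotically close to the oracle. We also show that no global average of linear predictors has such a guarantee, unless it is the full model itself. Focusing is thus what makes the guarantee possible. We know of no earlier improvement on logistic regression that holds exactly for every distribution.

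Several ideas are borrowed. Viewing a prediction rule as a labelling of the edges of a cube goes back to Haussler, Littlestone and Warmuth (1994). Forster and Warmuth (2002) and Mourtada and Ga\"iffas (2022) used exchangeability, and predictors that depend nonlinearly on $x^*$, to bound the excess risk over the best parameter. Our comparison is with the risk of the fitted model itself. The impossibility result uses the stepwise Bayes argument of Meeden, Ghosh and Vardeman (1985). The weights on the submodels combine a positive-part Stein rule, as in Hansen (2016), with mixing in the style of George (1986). Moving a loss of risk towards a remote part of the sample space is in the spirit of Brown (1971). The new step is to show that this loss can be absorbed exactly. The leave-one-out predictions of logistic regression are not the conditional probabilities of any joint distribution, and their incompatibility is large enough for this purpose on data sets with few events.

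Section 2 gives the framework and the main results. Section 3 constructs the weights, and Section 4 discusses limitations. All proofs are in the Appendices.

\section{General Framework}

\subsection{Notations and Set up}

An observation is a pair $(x,y)$ with $x=(1,z^\top)^\top\in\R^d$ and $y\in\{0,1\}$, where $d\ge2$ is fixed. Write $\beta=(\alpha,\gamma^\top)^\top$ for the intercept and slopes, and let
\[
\sigma(\eta)=\frac{e^\eta}{1+e^\eta},\qquad \ell(\eta,y)=\log(1+e^\eta)-y\eta .
\]
Let $\calM$ be any set of submodels that retain the intercept, including the full model. Model $k$ sets $q_k$ slopes to zero. For a training sample $\calD$ of size $n$, let $\hb$ be the full-model maximum likelihood estimate (MLE), and let $\hb_k\in\R^d$ be the zero-augmented MLE of model $k$. We say that $\hb$ \emph{exists} if the likelihood has a unique finite maximizer. In that case every $\hb_k$ exists.

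A \emph{rule} is a real measurable function $\teta(x^*;\calD)$ that is symmetric in the observations of $\calD$. The full-model rule is $\heta=x^{*\top}\hb$. When $\hb$ does not exist, \emph{all rules use a common default prediction}, whose choice is immaterial. For i.i.d.\ data from a distribution $P$, the gain of $\teta$ is
\[
\Delta_n(P)=\E\big[\ell\{\heta(X^*;\calD),Y^*\}-\ell\{\teta(X^*;\calD),Y^*\}\big],
\]
where $(X^*,Y^*)$ is a new observation. For a data set $\calS$ of size $N=n+1$, the leave-one-out gain is
\[
\calG(\calS)=\sum_{i=1}^N\big[\ell\{\heta(x_i;\calS_{-i}),y_i\}-\ell\{\teta(x_i;\calS_{-i}),y_i\}\big].
\]
The loss is $1$-Lipschitz in $\eta$. Hence, if $\teta-\heta$ is bounded, exchangeability gives
\begin{equation}\label{eq:exch}
\Delta_n(P)=N^{-1}\E\,\calG(\calS).
\end{equation}

We also allow a finite or infinite list, possibly empty, of fixed bounded measurable functions $f_1,f_2,\ldots$ as additional candidates. A \emph{focused average} is a rule which, when $\hb$ exists, is a convex combination of
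\begin{equation}\label{eq:cands}
x^{*\top}\hb_k\ \ (k\in\calM),\qquad x^{*\top}\hb+1,\qquad x^{*\top}\hb-1,\qquad f_1(x^*),f_2(x^*),\ldots,
\end{equation}
with weights depending on $\calD$ and $x^*$. The second and third entries are the full fit with its intercept shifted. If the list is empty and the weights are global, the average has the form $x^{*\top}\widetilde\beta(\calD)$.

\subsection{Main Results}

We begin with the negative result.

\begin{theorem}\label{th:global}
Fix $n$, and suppose that $\teta(x^*;\calD)=x^{*\top}\widetilde\beta(\calD)$ whenever $\hb$ exists. If $\Delta_n(P)\ge0$ for every finitely supported $P$, then $\widetilde\beta=\hb$ whenever $\hb$ exists. The same holds for least squares in linear regression under squared error loss.
\end{theorem}

Theorem \ref{th:global} covers every global average of linear predictors, and also model selection, ridge regression and the lasso.

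For the positive result, put $R(f)=\E\,\ell\{f(X),Y\}$ and $R(\beta)=\E\,\ell(X^\top\beta,Y)$. The following condition is used only to show that the gain is substantial.

\medskip
\noindent(\textbf{A}1) $X$ is bounded, $\E XX^\top$ is nonsingular, the support of $X$ contains a line segment of positive length, and $R(\beta)$ has a minimizer $\beta^*$.
\medskip

\noindent The condition allows a mixture of discrete and continuous covariates. For $q\ge3$ define
\[
\Gamma_q=\E\big[(2q-\chi^2_q)\,\ind\{\chi^2_q<2q-4\}\big].
\]

\begin{theorem}\label{th:main}
For any $\calM$ and any list $(f_j)$ there is a sequence of focused averages, not depending on $P$ and with $\teta-\heta$ bounded for each $n$, that has the following properties.
\begin{enumerate}
\item[(a)] For every $n$ and every data set $\calS$ of size $n+1$, $\calG(\calS)\ge0$. Consequently $\Delta_n(P)\ge0$ for every $n$ and every $P$.
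\item[(b)] Under (\textbf{A}1), $\Delta_n(P)>0$ for all large $n$.
\item[(c)] Assume (\textbf{A}1) and $P(Y=1\mid X)=\sigma(X^\top\beta^*)$. Let $q$ be the largest $q_k$ among the candidates that contain $\beta^*$. If $q\ge3$, then
\[
\liminf_{n\to\infty}2n\,\Delta_n(P)\ \ge\ \Gamma_q\ \ge\ q-4\Pr(\chi^2_q\ge2q-4).
\]
\item[(d)] Under (\textbf{A}1), $\liminf_n\Delta_n(P)\ge R(\beta^*)-R(f_j)$ for every $j$.
\end{enumerate}
\end{theorem}

The excess log loss of a correctly specified MLE with $r$ parameters is asymptotically distributed as $\chi^2_r/(2n)$. The first-order gain of the oracle, which uses the smallest correct candidate, is therefore $q/(2n)$. Part (c) falls short of $q$ by at most an exponentially small amount. For example, $\Gamma_3\approx2.11$, $\Gamma_4\approx3.46$ and $\Gamma_{10}\approx9.92$. With an empty list, Theorems \ref{th:global} and \ref{th:main} concern the same candidates and differ only in whether the weights may depend on $x^*$.

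Part (d) covers the case in which all logistic models are wrong.

\begin{corollary}\label{cor:bayes}
Let $(f_j)$ be bounded continuous functions whose restrictions are dense among the continuous functions on every compact set. Then the rule of Theorem \ref{th:main} satisfies (a)--(c) and, under (\textbf{A}1),
\[
\liminf_{n\to\infty}\Delta_n(P)\ge R(\beta^*)-\inf_{f\ \mathrm{measurable}}R(f).
\]
\end{corollary}

Some condition on the covariates is needed in (b). If $X$ takes exactly $d$ linearly independent values, every function of $X$ is linear. The proof of Theorem \ref{th:global} then shows that any rule satisfying (a) has $\Delta_n(P)=0$.

\subsection{Connection to Compatible Conditional Distributions}\label{sec:cube}

Fix the covariates $x_1,\ldots,x_N$, and regard the response vector $y$ as a vertex of the cube $\{0,1\}^N$. The prediction $\eta_i(y)=\heta(x_i;\calS_{-i})$ does not depend on $y_i$, so it belongs to the edge through $y$ in direction $i$. A \emph{perturbation} is a family $g=(g_i(y))$ in which $g_i$ does not depend on $y_i$. It may depend on all $N$ covariates, because these are known when predicting at $x_i$. Its gain is
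\[
\calG(g)=\sum_i\{\ell(\eta_i,y_i)-\ell(\eta_i+g_i,y_i)\},
\]
a function of $y$ that is concave in $g$.

A \emph{square} consists of four vertices that agree outside two coordinates $i,j$. Its \emph{defect} is
\[
\omega=\big(\eta_i|_{y_j=1}-\eta_i|_{y_j=0}\big)-\big(\eta_j|_{y_i=1}-\eta_j|_{y_i=0}\big).
\]
The next statement holds with any rule in place of $\heta$. The equivalence of (ii) and (iii) is the familiar compatibility condition for conditional distributions; cf.\ Besag (1974).

\begin{proposition}\label{pr:cube}
The following are equivalent: (i) no perturbation has a gain that is nonnegative at every vertex and positive at some vertex; (ii) every square has zero defect; (iii) the $\sigma(\eta_i)$ are the full conditional probabilities of a positive distribution on $\{0,1\}^N$.
\end{proposition}

Theorem \ref{th:main} rests on a quantitative version of this proposition.

\section{Model Averaging and Weight Selection in Logistic Regression}

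The construction has an integer tuning parameter $L\ge3$, which is chosen at the end.

\subsection{Weights for the Candidate Models}\label{sec:weights}

Let $\phi:\R^d\to[0,1]$ be smooth, equal to $1$ for $|\beta|\le L-2$ and equal to $0$ for $|\beta|\ge L-1$. From now on $k$ and $l$ run over the candidates that omit at least three covariates. Let $\xi_k$ be twice the log likelihood ratio of the full model against model $k$. Put $c_k=2(q_k-2)(1-1/L)$ and
\[
\lambda_k(\xi)=\{1+(\xi/c_k)^L\}^{-1/L},\qquad
s_k=\Big(\frac{N^{q_k/(2d)}}{1+\xi_k}\Big)^{\theta},\qquad
\pi_k=\frac{s_k}{1+\sum_ls_l}.
\]
Here $\theta=\theta_L\in(0,1/L]$ is a small constant fixed in Appendix A.4. The function $\lambda_k$ is a smooth version of the Stein weight $\min(1,c_k/\xi)$, and $\pi_k$ favors the smallest models that fit. Define
\[
\eta^A=x^{*\top}\Big\{\hb-\phi(\hb)^4\sum_k\pi_k\lambda_k(\xi_k)(\hb-\hb_k)\Big\}.
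\]

For each listed function with $1\le j\le L$, let $U_j$ be the mean training loss of $\hb$ minus that of $f_j$. Put $U_0=2/L$ and $U_*=\max_{j\ge0}U_j$, and define
\[
\zeta_j=\phi(\hb)\frac{(U_j-U_*+1/L)_+}{\sum_{m\ge0}(U_m-U_*+1/L)_+},\qquad
\overline\eta=\sum_{j\ge1}\zeta_jf_j(x^*)+\Big(1-\sum_{j\ge1}\zeta_j\Big)\eta^A .
\]

\subsection{The Focused Weights}\label{sec:focus}

The weights so far are global, and they lose a little on some data sets. We cover these losses with a perturbation that loses on none.

Call a design $x_1,\ldots,x_N$ \emph{$(L,\kappa)$-regular} if its empirical distribution $F_N$ satisfies
\[
\max_i|z_i|\le L,\qquad \lambda_{\min}\Big(\int xx^\top dF_N\Big)\ge1/L,\qquad \kappa_L(F_N)\ge\kappa>0 .
\]
The quantity $\kappa_L$, defined in Appendix A.1, controls the size of the defects. In the next two statements, $\hb$, $\xi_k$, $\pi_k$ and $U_j$ are computed from all $N$ observations, and $u=u(y)$ is a lack-of-fit statistic defined in \eqref{eq:u}. An event concerning $\hb$ includes its existence.

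\begin{proposition}\label{pr:reserve}
Given $L$ and $\kappa$, there is $c>0$ such that for all large $N$, every $(L,\kappa)$-regular design admits a perturbation $g^0$ with $|g_i^0|\le1$ and
\[
\calG(g^0)\ge c\,(N^{-1}+Nu^{10})\,\ind\{|\hb|\le L\}\qquad\text{for all }y .
\]
It is equivariant under permutations of the observations, and $g^0_i=0$ if the MLE from $\calS_{-i}$ does not exist.
\end{proposition}

To predict at $x^*$, form the design consisting of $x^*$ and the training covariates. Let $g^0$ now denote the component that belongs to $x^*$, and set
\begin{equation}\label{eq:final}
\teta_L=\Big(1-\frac1L\Big)\overline\eta+\frac{1+g^0}{2L}(\heta+1)+\frac{1-g^0}{2L}(\heta-1).
\end{equation}
This is a convex combination of the candidates \eqref{eq:cands}. Define
\[
S_k(\xi)=2q_k\lambda_k(\xi)+4\xi\lambda_k'(\xi)-\xi\lambda_k(\xi)^2,
\]
which is Stein's (1981) unbiased estimate of the risk reduction in the corresponding Gaussian problem.

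\begin{proposition}\label{pr:oracle}
There is $N_0(L,\kappa)$ such that, for $N\ge N_0(L,\kappa)$ and every $(L,\kappa)$-regular design, the rule $\teta_L$ has $\calG\ge0$ for all $y$. If $|\hb|\le L-2$, then $\calG>0$ and
\begin{equation}\label{eq:oracle}
2\calG\ge\Big(1-\frac1L\Big)^2\sum_k\pi_kS_k(\xi_k),\qquad
\frac{\calG}{N}\ge\Big(1-\frac1L\Big)\Big(U_*-\frac3L\Big).
\end{equation}
\end{proposition}

We enlarge $N_0$ so that $\theta_L\log N_0(L,\kappa)\ge L$. The rule of Theorem \ref{th:main} is $\teta_L$, where $L$ is the largest integer in $[3,N]$ with the following property: for some positive integer $m$, the design is $(L,1/m)$-regular and $N\ge N_0(L,1/m)$. If there is no such $L$, the rule is $\heta$. This choice depends only on the unordered collection of $N$ covariates, so it is the same in all $N$ folds of a data set.

\section{Discussion}

For logistic regression under log loss, focused averaging can approach the oracle and protect against mis-specification without ever losing to the full model. Global averaging of linear predictors cannot do so.

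The result has limits. The threshold $N_0$ given by the proof is very large, so the construction shows what is possible and is not a practical recommendation. The dimension is fixed, and the gains are proved only under (\textbf{A}1). The guarantee concerns loss averaged over the test covariate, and not loss at a given $x^*$.

Mitra et al.\ (2018) averaged fitted probabilities and used squared error. Global averages on the probability scale are not linear predictors, and Theorem \ref{th:global} does not apply to them. We do not know whether they can satisfy Theorem \ref{th:main}(a) with a first-order gain. We also do not know whether Theorem \ref{th:main} has an analogue for least squares with unbounded responses.

\appendix
\section{Appendices}

\subsection*{A.1. Regularity Conditions and Expansions}

For a compactly supported $F$ with nonsingular second moments, let $I_F(\beta)=\int\sigma'(x^\top\beta)xx^\top dF$ and
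\begin{align*}
\Phi_{F,\beta}(x)&=e^\alpha\,\nabla_\beta\big[\{\sigma(x^\top\beta)-\tfrac12\}\,x^\top I_F(\beta)^{-1}x\big],\\
\kappa_L(F)&=\inf\Big\{\int|\Phi_{F,\beta}(x)-Mx|^2dF:\ M\in\R^{d\times d},\ \alpha\le L+4,\ |\gamma|\le L+4\Big\}.
\end{align*}

\begin{lemma}\label{le:kappa}
Under (\textbf{A}1), with $F$ the law of $X$, $\kappa_L(F_N)\to\kappa_L(F)>0$ almost surely for each $L$.
\end{lemma}

\begin{proof}
Put $s=e^\alpha$. Then $I_F=sJ$, where $J=\int e^{\gamma^\top z}(1+se^{\gamma^\top z})^{-2}xx^\top dF$ is smooth and positive definite for $s\ge0$. With $Q=\{\sigma(x^\top\beta)-\frac12\}x^\top J^{-1}x$ we have $\Phi=(s\partial_sQ-Q,\nabla_\gamma Q)$. So $\Phi$ extends continuously to the compact set $0\le s\le e^{L+4}$, $|\gamma|\le L+4$. The uniform law of large numbers gives the convergence.

The minimum over $M$ is continuous in $(s,\gamma)$. If it vanishes, then $\Phi(x)=Mx$ on the support, and $\Phi$ is affine along a segment $x(t)=x_0+tw$ with $w\ne0$. We rule this out. At $s=0$, the first component of $\Phi$ is $\frac12x^\top J^{-1}x$, which is strictly convex in $t$. For $s>0$, with $\eta(t)=x(t)^\top\beta$,
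\[
s^{-1}w^\top\Phi=\sigma'\{\eta(t)\}\,\{w^\top x(t)\}\,\{x(t)^\top I_F^{-1}x(t)\}+[\sigma\{\eta(t)\}-\tfrac12]\,Q_2(t),
\]
where $Q_2$ is a polynomial of degree at most two. If $\eta(t)$ is constant, this is a polynomial of degree exactly three. Otherwise its meromorphic continuation has infinitely many double poles. In neither case is it affine.
\end{proof}

In the rest of A.1, and in A.3 and A.4, the design is $(L,\kappa)$-regular and $N$ is large in terms of $L$ and $\kappa$. The constants $c,C>0$ and the symbols $O$, $o$, $\asymp$ are uniform over such designs and over $y$. They may depend on $d$, $L$ and the bounds on $f_1,\ldots,f_L$. Dependence on $\kappa$ is shown.

Write $p_i=\sigma(x_i^\top\beta)$, $v_i=p_i(1-p_i)$, $I=\sum_iv_ix_ix_i^\top$, $K_{ij}=x_i^\top I^{-1}x_j$ and $h_i=v_iK_{ii}$. Let
\[
\nu=Ne^\alpha,\qquad \calB_s=\{\beta:\ |\gamma|\le L+s,\ -\tfrac9{10}\log N-s\le\alpha\le L+s\}.
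\]
Thus $\nu$ is the order of the number of events. On $\calB_7$,
\[
cN^{1/10}\le\nu\le CN,\qquad p_i\asymp v_i\asymp\nu/N,\qquad 1-p_i\asymp1,\qquad h_i=O(1/N).
\]
The eigenvalues of $I$ are of order $\nu$, and its derivatives of each fixed order are $O(\nu)$. The same holds with one observation deleted.

Let $\tau(\beta)=\sum_ip_ix_i$. This is the gradient of a strictly convex function with Hessian $I$. So for $\beta\in\calB_6$ and $|t|\le C$, the equation $\tau(\beta')=\tau(\beta)+t$ has a unique solution, and $\beta'=\beta+I^{-1}t+O(|t|^2/\nu^2)$. This too holds with one observation deleted. Hence, if an MLE lies in $\calB_6$, then deleting or restoring one observation, or changing two responses, gives an MLE that exists and is within $O(1/\nu)$ of it.

Unless stated otherwise, quantities are evaluated at $\hb=\hb(y)$. Put $e_i=y_i-p_i$ and $r_i=y_i-\sigma(\eta_i)$. Let $\hb_{-i}$ be the MLE from $\calS_{-i}$, and let $y^{i0}$ be $y$ with $y_i$ replaced by $0$. For $\hb\in\calB_6$ we obtain
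\begin{equation}\label{eq:loo}
\begin{gathered}
\hb_{-i}=\hb-e_i\{I^{-1}x_i+O(\nu^{-2})\},\qquad \hb(y^{i0})=\hb-y_i\{I^{-1}x_i+O(\nu^{-2})\},\\
r_i=e_i\{1+h_i+O(\nu^{-2})\}.
\end{gathered}
\end{equation}
The score equation is $\sum_ie_ix_i=0$. It gives $\sum_iy_i=\sum_ip_i\asymp\nu$, and so $\sum_i|r_i|=O(\nu)$.

Let $\psi=(\psi_i(\beta))_{i\le N}$ range over the finitely many arrays given by the entries of $Nh_ix_i$, of $x_ix_i^\top$ and of $p_ix_ix_i^\top$, and by $f_j(x_i)$ for $j\le L$. Each $\psi_i$ is bounded and has bounded gradient on $\calB_7$. Define
\begin{equation}\label{eq:u}
u=\max_\psi\Big|\nu^{-1}\sum_ie_i\psi_i(\hb)\Big|,\qquad \delta=u+\nu^{-1}.
\end{equation}
Both are $O(1)$. We have $e_iy_i=v_i+(1-p_i)e_i$ and $e_i^2=v_i+(1-2p_i)e_i$. Together with \eqref{eq:loo}, these give
\begin{equation}\label{eq:mom}
\sum_ir_ix_i=O(\delta),\qquad \sum_ir_iy_ix_ix_i^\top=I+O(\nu\delta),\qquad \sum_ir_ie_ix_ix_i^\top=I+O(\nu\delta).
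\end{equation}
Finally, $\sigma'(\eta_i+t)\le e^{|t|}\sigma'(\eta_i)\le e^{|t|}|r_i|$. So for any design and any perturbation with $|g_i|\le1$,
\begin{equation}\label{eq:basic}
\calG(g)\ge\sum_ir_ig_i-2\sum_i|r_i|g_i^2 .
\end{equation}

\subsection*{A.2. Proofs of Theorem \ref{th:global} and Proposition \ref{pr:cube}}

\begin{proof}[Proof of Theorem \ref{th:global}]
Suppose that $\hb$ exists and $\widetilde\beta\ne\hb$ for some sample. Choose such a sample with the fewest distinct observations, say $o_1,\ldots,o_r$. Let $P_t$ put mass $t_a$ on $o_a$. On samples from $P_t$ that miss some $o_a$, the two rules agree. Hence
\[
\Delta_n(P_t)=\sum_{m}\binom{n}{m_1,\ldots,m_r}\prod_at_a^{m_a}\sum_at_aD_a(m).
\]
The outer sum is over count vectors with all $m_a\ge1$. Here $D_a(m)$ is the loss of $\heta$ minus that of $\teta$ at $o_a$, when both are trained on the counts $m$.

Integrate over the simplex against $\prod_at_a^{-1}dt$. By the formula for a Dirichlet mean, the result is a combination, with positive coefficients, of the numbers $\sum_a(m_a/n)D_a(m)$. Such a number is zero if the two rules agree on that sample. Otherwise it is the mean training loss of $\hb$ minus that of $\widetilde\beta$, which is negative. Thus $\Delta_n(P_t)<0$ for some $t$. We used only that $\hb$ is the unique minimizer of the training loss, so the proof also covers least squares.
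\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:cube}]
Assume (ii). Let $H(y)$ be the sum of the edge predictions along an increasing path from $0$ to $y$. Any two such paths differ by exchanges of adjacent steps, so $H$ is well defined. The distribution proportional to $e^H$ gives (iii).

Under (iii), the mean of $\calG(g)$ under that distribution is minus a sum of Kullback--Leibler divergences. This gives (i).

Now suppose that a square has defect $\omega\ne0$. Traverse its four edges cyclically, and let $b_m$ be the value of $|r|$ for edge $m$ at its tail. At its head the value is $1-b_m$. The product $\prod_m(1-b_m)/b_m$ equals $e^{\omega}$ for one orientation and $e^{-\omega}$ for the other. Choose the orientation that gives $e^{|\omega|}$. There are then $a_1,\ldots,a_4>0$, unique up to a common factor, with
\begin{equation}\label{eq:cycle}
(1-b_m)a_m=e^{|\omega|/4}\,b_{m+1}a_{m+1}\qquad(m \bmod 4).
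\end{equation}
Shift the prediction on edge $m$ by $a_m$ towards the response at its head. At each of the four vertices, the incoming edge contributes the left side of \eqref{eq:cycle} to $\sum_ir_ig_i$, and the outgoing edge contributes $-b_{m+1}a_{m+1}$. The net contribution is
\begin{equation}\label{eq:tanh}
\tanh(|\omega|/8)\sum|r|\,a ,
\end{equation}
the sum being over these two edges. By \eqref{eq:basic}, a small common factor gives a positive gain at these four vertices. All other vertices are unaffected, so (i) fails.
\end{proof}

\subsection*{A.3. Proof of Proposition \ref{pr:reserve}}

We build three kinds of perturbation and average them. In each step, $c_0$ is a sufficiently small positive constant on which the constants $C$ do not depend. Functions of an MLE are set to zero when that MLE does not exist.

\medskip\noindent\textbf{Step 1: the size of the defects.}
Consider a square in directions $i,j$ whose bottom vertex, the one with $y_i=y_j=0$, has MLE $\beta\in\calB_5$. Let $\beta_s$ be the fit with observation $i$ deleted and $y_j$ replaced by $s\in[0,1]$. Then
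\[
\beta_s=\beta+I^{-1}(p_ix_i+sx_j)+O(\nu^{-2}),\qquad
\frac{d}{ds}x_i^\top\beta_s=\frac{K_{ij}(\beta_s)}{1-h_i(\beta_s)}.
\]
The second identity follows from the score equation and the Sherman--Morrison formula. The derivative of $K_{ij}$ in direction $I^{-1}x_m$ is $-T_{ijm}$, where
\[
T_{ijm}=\sum_av_a(1-2p_a)K_{ia}K_{ja}K_{ma}=O(\nu^{-2}).
\]
Integrating over $s$,
\[
x_i^\top(\beta_1-\beta_0)=K_{ij}(1+h_i)-p_iT_{iij}-\tfrac12T_{ijj}+O(\nu^{-3}).
\]
Put $B_i=\nabla_\beta\{(p_i-\frac12)K_{ii}\}$, so that $x_j^\top I^{-1}B_i=h_iK_{ij}-(p_i-\frac12)T_{iij}$. Exchanging $i$ and $j$ and subtracting gives
\begin{equation}\label{eq:defect}
\omega=A_{ij}+O(\nu^{-3}),\qquad A_{ij}=x_j^\top I^{-1}B_i-x_i^\top I^{-1}B_j=O(\nu^{-2}).
\end{equation}
Since $\nabla A_{ij}=O(\nu^{-2})$, we may evaluate $A_{ij}$ at the MLE of any vertex of the square.

Fix $y$ with $\hb\in\calB_4$. We have $\sum_jv_jx_jA_{ij}=B_i-Mx_i$, where $M=\sum_jv_jx_jB_j^\top I^{-1}$. Also $\nu B_i=\Phi_{F_N,\hb}(x_i)$. By the Cauchy--Schwarz inequality,
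\[
\kappa\le\frac{\nu^2}{N}\sum_i|B_i-Mx_i|^2\le\frac{C\nu^4}{N^2}\sum_{i,j}A_{ij}^2 .
\]
As $A_{ii}=0$, the defects $\omega_{ij}$ of the squares through $y$ satisfy, for large $N$,
\begin{equation}\label{eq:size}
N^{-2}\sum_{i<j}\omega_{ij}^2\ge c\kappa\nu^{-4}.
\end{equation}

\medskip\noindent\textbf{Step 2: a gain from the defects.}
On every square with $\omega\ne0$ and bottom MLE in $\calB_5$, use the shifts \eqref{eq:cycle}. Call the two edges at the bottom vertex \emph{lower}, and the other two \emph{upper}. Scale the shifts so that the upper ones sum to $c_0|\omega|/\nu$, with $\nu$ evaluated at the bottom vertex.

We have $|r_i|\asymp1$ if $y_i=1$, and $|r_i|\asymp\nu/N$ if $y_i=0$. So \eqref{eq:cycle} shows that $a\asymp c_0|\omega|/\nu$ on upper edges and $a\asymp c_0|\omega|/N$ on lower edges. An edge is an upper edge of $O(\nu)$ squares and a lower edge of at most $N$. Summing over the selected squares that contain a given edge, we get $\sum a/|\omega|\le Cc_0$.

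Let $g^{\rm sq}$ be the sum of all these signed shifts. Then $|g^{\rm sq}_i|\le1$, and $(g_i^{\rm sq})^2\le Cc_0\sum a|\omega|$ by the Cauchy--Schwarz inequality. By \eqref{eq:basic} and \eqref{eq:tanh}, at every vertex,
\[
\calG(g^{\rm sq})\ge\sum_i|r_i|\sum a\{\tanh(|\omega|/8)-Cc_0|\omega|\}\ge c\sum_i|r_i|\sum a|\omega|\ge0,
\]
where the inner sums are over the selected squares containing the edge in direction $i$. If $\hb\in\calB_4$, every square through $y$ with nonzero defect is selected. Each contributes at least $c\nu\omega^2/N^2$. By \eqref{eq:size},
\begin{equation}\label{eq:sq}
\calG(g^{\rm sq})\ge c\kappa\,\nu^{-3}\,\ind\{\hb\in\calB_4\}.
\end{equation}

\medskip\noindent\textbf{Step 3: a gain from lack of fit.}
Take one of the arrays $\psi$. Multiply it by a cutoff with bounded gradient that equals $1$ on $\calB_2$ and $0$ off $\calB_3$, and call the product $\psi$ again. Put
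\[
t(y)=\nu^{-1}\sum_ie_i\psi_i(\hb),\qquad g_i^\psi=c_0\,t(y^{i0})^9\,\psi_i\{\hb(y^{i0})\}.
\]
This is a perturbation with $|g^\psi_i|\le1$, and it vanishes at $y$ unless $\hb\in\calB_4$. In that case \eqref{eq:loo} gives $t(y^{i0})=t+O(1/\nu)$ and $\sum_ir_i\psi_i=\nu t+O(1)$. With $\bar t=|t|+1/\nu=O(1)$,
\[
\sum_ir_ig_i^\psi=c_0\{\nu t^{10}+O(\bar t^{\,8})\},\qquad \sum_i|r_i|(g_i^\psi)^2\le Cc_0^2\,\nu\,\bar t^{\,10}.
\]
For any $\varepsilon>0$ we have $\bar t^{\,8}\le\varepsilon\nu\bar t^{\,10}+(\varepsilon\nu)^{-4}$. Also $\bar t^{\,10}\le C(t^{10}+\nu^{-10})$. Taking $\varepsilon$ and $c_0$ small, and summing over the arrays,
\begin{equation}\label{eq:fit}
\sum_\psi\calG(g^\psi)\ge c\,\nu u^{10}\,\ind\{\hb\in\calB_2\}-C\nu^{-4}\,\ind\{\hb\in\calB_4\}.
\end{equation}

\medskip\noindent\textbf{Step 4: moving the gain.}
The gain \eqref{eq:sq} is only of order $N^{-3}$ when $\hb$ is bounded, but it is of order $N^{-3/10}$ when $\nu\asymp N^{1/10}$. A small shift of the intercept transfers gain from the second region to the first.

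Let $\varphi$ take values in $[0,1]$, equal $1$ on $\calB_0$ and $0$ off $\calB_1$, and have bounded first and second derivatives. Choose it to be nonincreasing in $\alpha$ for $\alpha\ge-\frac9{10}\log N$. Put
\[
a(\beta)=c_0N^{-1}e^{-\alpha/2}=c_0(N\nu)^{-1/2},\qquad \Psi=a\varphi^{20},\qquad g_i^{\rm tr}=\Psi\{\hb(y^{i0})\}.
\]
This perturbation vanishes at $y$ unless $\hb\in\calB_2$. In that case \eqref{eq:loo} gives
\[
g_i^{\rm tr}=\Psi-y_i\nabla\Psi^\top I^{-1}x_i+O\{y_i\,a\,\nu^{-2}(\varphi+\delta)^{18}\}.
\]
The first coordinate of $x_i$ is $1$. So \eqref{eq:mom} gives $\sum_ir_i=O(\delta)$ and $I^{-1}\sum_ir_iy_ix_i=(1,0,\ldots,0)^\top+O(\delta)$. Using also $\nu a\le Cc_0$,
\[
\sum_ir_ig_i^{\rm tr}=-\partial_\alpha\Psi+O\{a\delta(\varphi+\delta)^{18}\},\qquad
\sum_i|r_i|(g_i^{\rm tr})^2\le Cc_0\,a(\varphi+\delta)^{20}.
\]
By the choice of $\varphi$,
\[
-\partial_\alpha\Psi\ge\tfrac12a\varphi^{20}-Ca\,\ind\{\nu\le N^{1/10}\}.
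\]
Moreover $\delta(\varphi+\delta)^{18}\le\varepsilon(\varphi+\delta)^{20}+\varepsilon^{-9}\delta^{10}$. Taking $\varepsilon$ and $c_0$ small, we find for $\hb\in\calB_2$ that
\begin{equation}\label{eq:tr}
\calG(g^{\rm tr})\ge\tfrac14a\varphi^{20}-Ca(u^{10}+\nu^{-10})-Ca\,\ind\{\nu\le N^{1/10}\}.
\end{equation}

\medskip\noindent\textbf{Step 5: conclusion.}
Add \eqref{eq:sq}, \eqref{eq:fit} and \eqref{eq:tr}. On $\calB_2$ we have $a\le CN^{-11/20}$, whereas $\nu^{-3}\ge N^{-3/10}$ if $\nu\le N^{1/10}$. On $\calB_4$ we have $\nu\ge cN^{1/10}$. So every negative term is $o(1)$ times
\[
\nu^{-3}\ind\{\hb\in\calB_4\}+\nu u^{10}\ind\{\hb\in\calB_2\}.
\]
For large $N$ the sum is therefore at least $c(a\varphi^{20}+\nu u^{10})\ind\{\hb\in\calB_2\}$.

Let $g^0$ be the arithmetic mean of $g^{\rm sq}$, $g^{\rm tr}$ and the $g^\psi$. By concavity, $\calG(g^0)$ obeys the same bound with a smaller $c$. If $|\hb|\le L$, then $\varphi=1$, $a\asymp1/N$ and $\nu\asymp N$, which gives the stated inequality. Every step is permutation equivariant. Finally, $g_i^0\ne0$ forces $\hb\in\calB_6$, so that $\hb_{-i}$ exists. \qed

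\subsection*{A.4. Proof of Proposition \ref{pr:oracle}}

Let $g^A$ and $\bar g$ be the perturbations corresponding to $\eta^A$ and $\overline\eta$. By \eqref{eq:final} and concavity,
\begin{equation}\label{eq:conc}
\calG\ge(1-1/L)\,\calG(\bar g)+L^{-1}\calG(g^0).
\end{equation}
Unless $|\hb|\le L$, no fold has $|\hb_{-i}|\le L-1$. Then $\bar g=0$ at $y$, and $\calG\ge0$. Assume from now on that $|\hb|\le L$, so that $\nu\asymp N$.

\medskip\noindent\textbf{Step 1: expansion of the average.}
The mean training loss at $\beta$ exceeds its minimum by at least $c\min(|\beta-\hb|,|\beta-\hb|^2)$. Its value at $\hb_k$ is at most its value at $0$, which is $\log2$. Hence $\hb_k=O(1)$. Put $D_k=\hb-\hb_k$ and $\rho_k=(1+\xi_k)^{-1/2}$. Taylor's formula gives
\[
\xi_k\asymp N|D_k|^2,\qquad D_k^\top ID_k=\xi_k\{1+O(|D_k|)\},\qquad |D_k|\le CN^{-1/2}/\rho_k .
\]
Let $I_k^-$ be the zero-augmented inverse of the block of $I$ that belongs to model $k$. A superscript $(i)$ denotes deletion of observation $i$. Applying \eqref{eq:loo} to both models,
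\begin{align*}
D_k^{(i)}&=D_k-e_i(I^{-1}-I_k^-)x_i+O(N^{-3/2}/\rho_k),\\
\xi_k^{(i)}&=\xi_k-2e_ix_i^\top D_k+O(N^{-1}/\rho_k^2).
\end{align*}
For the second line, note that deletion lowers the minimized total loss of either model by its fitted loss at observation $i$, up to $O(1/N)$.

Regard $W_k=\pi_k\lambda_k(\xi_k)$ as a function of the vector $(\xi_l)$. Until $\theta$ is chosen, all constants are uniform in $\theta\in(0,1/L]$. We have $\lambda_k\asymp\rho_k^2$ and
\begin{gather*}
\partial_l\pi_k=-\theta\rho_l^2\pi_k(\ind\{l=k\}-\pi_l),\\
|\partial_lW_k|\le C\pi_k\rho_k^2\rho_l^2,\qquad |\partial_l\partial_{l'}W_k|\le C\pi_k\rho_k^2\rho_l^2\rho_{l'}^2 .
\end{gather*}
Deletion changes each $1+\xi_l$ by a factor $1+O(N^{-1/2})$. So
\[
W_k^{(i)}=W_k-2e_i\sum_l\partial_lW_k\,x_i^\top D_l+O(\pi_k\rho_k^2/N).
\]
Write $\phi=\phi(\hb)$ and $\bar\phi=\max(\phi,1/N)$, so that $\phi(\hb_{-i})^4=\phi^4+O(\bar\phi^3/N)$. Define
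\begin{gather*}
\Xi=\sum_k\pi_k\rho_k^2,\qquad \mathcal E=\bar\phi^3N^{-1/2}\sum_k\pi_k\rho_k,\\
V=\sum_kW_k(I^{-1}-I_k^-)+2\sum_{k,l}\partial_lW_k\,D_kD_l^\top .
\end{gather*}
Multiplying the expansions gives
\begin{equation}\label{eq:gA}
g_i^A=-\phi^4\sum_kW_kx_i^\top D_k+\phi^4e_i\,x_i^\top Vx_i+O(\mathcal E/N).
\end{equation}
Since $(\sum_k\pi_k\rho_k)^2\le\Xi$, the terms of $V$ containing $\partial_l\pi_k$ have total norm $O(\theta\Xi/N)$. Also $V=O(\Xi/N)$ and $g_i^A=O(N^{-1/2})$.

\medskip\noindent\textbf{Step 2: the gain of the average.}
We have ${\rm tr}\{(I^{-1}-I_k^-)I\}=q_k$. By \eqref{eq:mom} and \eqref{eq:gA},
\[
\sum_ir_ig_i^A=\phi^4\Big[\sum_k\pi_k(q_k\lambda_k+2\xi_k\lambda_k')+O\{(\theta+\delta)\Xi\}\Big]+O(\mathcal E).
\]
Taylor's formula gives
\[
2\calG(g^A)=2\sum_ir_ig_i^A-\sum_iv_i\{1+O(N^{-1/2})\}(g_i^A)^2 .
\]
By \eqref{eq:gA} and Jensen's inequality, the last sum is at most $\phi^4\sum_k\pi_k\lambda_k^2\xi_k+O(\mathcal E)$. Therefore
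\begin{equation}\label{eq:stein}
2\calG(g^A)\ge\phi^4\Big\{\sum_k\pi_kS_k(\xi_k)-C(\theta+\delta)\Xi\Big\}-C\mathcal E .
\end{equation}
From $0\le-\xi\lambda_k'\le\lambda_k$ and $\xi\lambda_k\le c_k$ we get $2(q_k-2)\lambda_k/L\le S_k\le2q_k$. Thus $\sum_k\pi_kS_k\ge c\,\Xi$. Now fix $\theta=\theta_L$ so small that $C\theta\le c/(2L)$.

It remains to bound $\mathcal E$. Put $b=\theta/4\le1/8$. We claim that
\[
\bar\phi^2\pi_k/N\le N^{-b}(\bar\phi^4\pi_k\rho_k^2+1/N).
\]
This is clear if $\bar\phi^2\pi_k\le N^{-b}$. Otherwise $\bar\phi^2>N^{-b}$ and $N^{-b}<\pi_k\le(N^{1/2}\rho_k^2)^\theta$. The latter gives $\rho_k^2>N^{-3/4}$, so $N\bar\phi^2\rho_k^2>N^{1/4-b}\ge N^b$, and the claim follows. Hence
\[
\bar\phi^3N^{-1/2}\pi_k\rho_k=(\bar\phi^4\pi_k\rho_k^2)^{1/2}(\bar\phi^2\pi_k/N)^{1/2}\le N^{-b/2}(\bar\phi^4\pi_k\rho_k^2+1/N).
\]
It follows that $\mathcal E=o(\phi^4\Xi+1/N)$.

\medskip\noindent\textbf{Step 3: data sets with $u\le N^{-1/40}$.}
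Here $\delta=o(1)$, so \eqref{eq:stein} gives
\[
2\calG(g^A)\ge(1-1/L)\,\phi^4\sum_k\pi_kS_k(\xi_k)-o(1/N).
\]
For $j\ge1$, convexity of the loss and the score equation give $U_j\le N^{-1}\sum_ie_if_j(x_i)\le Cu$. Also $U_j^{(i)}=U_j+O(1/N)$. A positive $\zeta_j^{(i)}$ requires $U_j^{(i)}>1/L$, so $\bar g=g^A$ at $y$.

In \eqref{eq:conc}, the term $c/N$ from Proposition \ref{pr:reserve} strictly outweighs the $o(1/N)$ above. This proves $\calG>0$, and also the first inequality in \eqref{eq:oracle} when $\phi=1$. The second inequality holds because $U_*=2/L$.

\medskip\noindent\textbf{Step 4: data sets with $u>N^{-1/40}$.}
Here $\calG(g^0)\ge cN^{3/4}$. The $\zeta_j$ are Lipschitz functions of $\hb$ and $(U_m)$. So the prediction of $\overline\eta$ in fold $i$ is
\[
\sum_{j\ge1}\zeta_jf_j(x_i)+\Big(1-\sum_{j\ge1}\zeta_j\Big)x_i^\top\hb+O(N^{-1/2}).
\]
Since the loss is convex and $1$-Lipschitz,
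\[
\calG(\bar g)\ge N\sum_{j\ge1}\zeta_jU_j-CN^{1/2}.
\]
The sum is nonnegative, and it is at least $U_*-3/L$ when $\phi=1$. For large $N$, \eqref{eq:conc} now gives
\[
\calG\ge(1-1/L)N\sum_{j\ge1}\zeta_jU_j+cN^{3/4}.
\]
As $\sum_k\pi_kS_k\le2d$, all the assertions follow. \qed

\subsection*{A.5. Proofs of Theorem \ref{th:main} and Corollary \ref{cor:bayes}}

For fixed $n$, only finitely many $L$ can be selected, and $\teta_L-\heta$ is bounded on the designs for which $L$ is selected. All folds of a data set use the same $L$. So Proposition \ref{pr:oracle} and \eqref{eq:exch} give (a).

Assume (\textbf{A}1). By Lemma \ref{le:kappa}, for each sufficiently large fixed $L$ there is $m$ such that the design is almost surely $(L,1/m)$-regular for all large $N$. The selected $L$ therefore tends to infinity. It follows that $\theta_L\to0$ and $\theta_L\log N\to\infty$. Also $\hb\to\beta^*$ by convexity. With probability tending to one, then, $\calG>0$ and \eqref{eq:oracle} holds. Since $\calG\ge0$ always, (b) follows.

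For (c), let $\calM^*$ be the set of correct candidates with $q_k=q$. For a correct candidate, $\xi_k$ converges in law to $\chi^2_{q_k}$ by Wilks' theorem. For a wrong candidate, $\xi_k/N$ converges in probability to a positive constant. Now
\[
\log s_k=\theta_L\Big\{\frac{q_k}{2d}\log N-\log(1+\xi_k)\Big\}.
\]
So $s_k\to0$ for wrong candidates. For $k\in\calM^*$ we have $s_k\to\infty$, while $s_l/s_k\to1$ for $l\in\calM^*$ and $s_l/s_k\to0$ for all other $l$. Thus $\pi_k\to1/|\calM^*|$ in probability for $k\in\calM^*$.

For these $k$ we have $0\le S_k\le2q$. As $L\to\infty$,
\[
S_k(\xi)\to(2q-\xi)\,\ind\{\xi<2q-4\},
\]
uniformly on compact sets that exclude $2q-4$. Equations \eqref{eq:exch} and \eqref{eq:oracle} and bounded convergence give $\liminf2n\Delta_n(P)\ge\Gamma_q$. Since $\E(2q-\chi_q^2)=q$,
\[
q-\Gamma_q=\E\big[(2q-\chi_q^2)\ind\{\chi^2_q\ge2q-4\}\big]\le4\Pr(\chi^2_q\ge2q-4).
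\]

For (d), fix $j$. Then $U_j\to R(\beta^*)-R(f_j)$ in probability, and $U_*\ge U_j$ once $L\ge j$. The second inequality in \eqref{eq:oracle} and Fatou's lemma, applied to $\calG/N\ge0$, give the claim.

For the corollary, truncating the true log odds shows that the infimum of $R(f)$ is approached by bounded measurable $f$. These can be approximated in $L^1(F)$ by the $f_j$, and $R$ is $1$-Lipschitz on $L^1(F)$. Now apply (d). \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. \emph{J. Roy. Statist. Soc. B} 36, 192--236.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 855--903.

Cheng, X., Liao, Z. and Shi, R. (2019). On uniform asymptotic risk of averaging GMM estimators. \emph{Quant. Econ.} 10, 931--979.

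Claeskens, G. and Hjort, N. L. (2003). The focused information criterion. \emph{J. Amer. Statist. Assoc.} 98, 900--916.

Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.} 64, 76--102.

George, E. I. (1986). Minimax multiple shrinkage estimation. \emph{Ann. Statist.} 14, 188--205.

Ghosh, J. K. and Sinha, B. K. (1981). A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. \emph{Ann. Statist.} 9, 1334--1338.

Gutmann, S. (1982). Stein's paradox is impossible in problems with finite sample space. \emph{Ann. Statist.} 10, 1017--1020.

Hansen, B. E. (2014). Model averaging, asymptotic risk, and regressor groups. \emph{Quant. Econ.} 5, 495--530.

Hansen, B. E. (2016). Efficient shrinkage in parametric models. \emph{J. Econometrics} 190, 115--132.

Haussler, D., Littlestone, N. and Warmuth, M. K. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform. and Comput.} 115, 248--292.

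Hjort, N. L. and Claeskens, G. (2003). Frequentist model average estimators. \emph{J. Amer. Statist. Assoc.} 98, 879--899.

James, W. and Stein, C. (1961). Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp.} 1, 361--379.

Johnson, B. McK. (1971). On the admissible estimators for certain fixed sample binomial problems. \emph{Ann. Math. Statist.} 42, 1579--1587.

Meeden, G., Ghosh, M. and Vardeman, S. (1985). Some admissible nonparametric and related finite population sampling estimators. \emph{Ann. Statist.} 13, 811--817.

Mitra, P., Lian, H., Mitra, R., Liang, H. and Xie, M. (2018). A general framework for frequentist model averaging. arXiv:1802.03511.

Mourtada, J. and Ga\"iffas, S. (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. \emph{J. Mach. Learn. Res.} 23(31), 1--49.

Peng, J. (2025). Mallows-type model averaging: non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

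Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.

Zhang, X., Ullah, A. and Zhao, S. (2016). On the dominance of Mallows model averaging estimator over ordinary least squares estimator. \emph{Econom. Lett.} 142, 69--73.

Zhang, X., Yu, D., Zou, G. and Liang, H. (2016). Optimal model averaging estimation for generalized linear models and generalized linear mixed-effects models. \emph{J. Amer. Statist. Assoc.} 111, 1775--1790.

\endgroup
\end{document}
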